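\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square,comma,numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\A}[1]{$(A_{#1})$}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Asymptotic Normality for Divide-and-Conquer Posteriors in Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divide-and-conquer sampler for a hidden Markov model cuts the data into $K$ blocks, conditions each block on its predecessor, and raises the resulting likelihood to the power $K$. Wang and Srivastava proved that the subset posterior distributions so defined are asymptotically normal, even when $K$ grows exponentially with the block length. We give a self-contained proof of this theorem in about one page, under a subset of their assumptions. It has two ingredients. First, a single Gaussian function dominates the rescaled posterior density on the whole space. Second, the likelihood of a block is a positive linear function of its initial distribution, so the effect of conditioning is bounded without any filter stability theory. The same two lemmas give asymptotic normality of the combined posterior distribution. They also yield a corrected form of the accompanying 1-Wasserstein bounds, which are false as originally stated. Finally, we show that the original assumption on the prediction filter forces the observations to be independent, and that it can be dropped by changing the center of the normal limit.
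\end{abstract}

\section{Introduction}

Posterior sampling in a hidden Markov model (HMM) is slow when the series is long, because each iteration visits every observation. Wang and Srivastava \citep{WS} proposed to distribute this work over time blocks and justified their proposal with a Bernstein--von Mises theorem. Our aim is to give a short and elementary proof of that theorem. Labels and statements quoted from \citep{WS} refer to the 2021 arXiv version; we make no claims about the journal version.

We first recall the method. Given $n=mK$ observations from an HMM with parameter $\theta$ and a prior density $\pi$, it proceeds as follows.
\begin{enumerate}
\item Cut the series into consecutive blocks $Y_{[1]},\ldots,Y_{[K]}$ of length $m$, and put $Y_{[0]}=\emptyset$.
\item For each $j$, sample from the density proportional to $\pi(\theta)\{p_\theta(Y_{[j]}\mid Y_{[j-1]})\}^K$.
\item Move the $K$ samples to a common center and scale, and pool them.
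\end{enumerate}
The main theorem \citep[Theorem 3.1]{WS} says that every distribution in the second step is asymptotically normal, with the same covariance as the full-data posterior, when $K=o(\rho^{-m})$ for a mixing coefficient $\rho$. The guarantees for the third step are derived from it.

Powered subset likelihoods were first studied for independent data \citep{Min,LSD}. The proof in \citep{WS} builds on \citep{LSD} and on the Bernstein--von Mises theorem for HMMs in \citep{DS}. For the first block, it splits an integral into three regions and estimates each one, using a third-order expansion. For later blocks, it factors the likelihood through the prediction filters, applies two estimates of Le Gland and Mevel \citep{LM} at each of the $m$ time points, sums the errors, and then analyzes the two normalizing constants. Ou et al.\ \citep{OSD} extend \citep{LSD} to general time series, but without conditioning on the previous block.

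The most concise related argument known to us is that of Miller \citep[Theorem 4]{Mil}, who treats generalized posteriors by the generalized dominated convergence theorem, assuming a cubic bound on the Taylor remainder. The first-block case can be deduced from his theorem by passing to almost surely convergent subsequences. The later blocks need a separate argument, since the normal limit is centered at the maximizer of the marginal likelihood while the posterior uses the conditional one.

Our main contribution is a proof for all blocks from two short lemmas. Lemma \ref{lem:laplace} bounds the log-likelihood by one quadratic on the entire parameter space and applies ordinary dominated convergence. No integral is split and no third derivative appears. This is Laplace's classical method, organized in the spirit of \citep{Mil}, and we claim no novelty for the technique; quadratic bounds are also used for tempered posteriors in \citep{RAR}. The larger saving comes from Lemma \ref{lem:ratio}, which replaces the whole filtering analysis. The marginal and conditional likelihoods of a block are averages of the same nonnegative numbers, so a relative bound on the weights is a relative bound on the likelihoods. Leroux \citep{Ler} compares initial distributions in a similar way in his proof of consistency of the maximum likelihood estimator.

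Our second contribution concerns the surrounding results. We recover the asymptotic normality of the pooled distribution \citep[Theorem 3.2(i)]{WS}. Both Wasserstein bounds in \citep[Theorem 3.2(ii)]{WS} can fail, and we prove a corrected statement. We also show that the filter assumption in \citep{WS} holds only for independent observations, and we give a version of the main theorem that does without it.

\section{Divide-and-Conquer Posterior Distributions in HMMs}

\subsection{Setup and Background}

For $\theta\in\Theta\subset\RR^d$, let $\{X_t\}$ be a Markov chain on $\{1,\ldots,S\}$ with transition probabilities $q_\theta(a,b)$, started from its stationary distribution $r_\theta$. Given the chain, the observations $Y_t$ are independent with densities $g_\theta(\cdot\mid X_t)$. Thus $Y_1^m=(Y_1,\ldots,Y_m)$ has density
\[
p_\theta(Y_1^m)=\sum_{x_1,\ldots,x_m}r_\theta(x_1)\prod_{t=1}^{m-1}q_\theta(x_t,x_{t+1})\prod_{t=1}^m g_\theta(Y_t\mid x_t).
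\]
Probability and expectation under the true parameter $\theta_0$ are written $\PP_0$ and $\EE_0$. The sequence $\{Y_t\}$ is stationary under $\PP_0$.

\subsection{Partitioning and Subset Sampling Schemes}

The $j$th block is $Y_{[j]}=(Y_{(j-1)m+1},\ldots,Y_{jm})$. Its marginal and conditional log-likelihoods are
\[
L_j(\theta)=\log p_\theta(Y_{[j]}),\qquad w_j(\theta)=\log p_\theta(Y_{[j]}\mid Y_{[j-1]}),
\]
with $w_1=L_1$. The \emph{$j$th subset posterior} has density proportional to $e^{Kw_j(\theta)}\pi(\theta)$ on $\Theta$.

Let $\hat\theta_j$ maximize $L_j$ over $\Theta$. Maximizers are selected by the same measurable rule on each block, and are given a fixed value if none exists. Under the assumptions below, with probability tending to one, $\hat\theta_j$ exists and is the only root of $L_j'=0$ near $\theta_0$, which is how it is described in \citep{WS}. We write $\Pi_j$ for the distribution of $h_j=\sqrt n(\theta-\hat\theta_j)$ under the $j$th subset posterior, and $\pi_j$ for its density.

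\subsection{Combination Scheme}

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance matrix of the $j$th subset posterior. Choose a vector $\tilde\theta$, which may depend on the data, and a positive definite matrix $\tilde\Sigma$. The \emph{block filtered posterior} $\tilde\Pi_n$ is the distribution on $\RR^d$ of
\begin{equation}\label{eq:comb}
\tilde\theta+\tilde\Sigma^{1/2}\Sigma_j^{-1/2}(\theta-c_j),
\end{equation}
where $j$ is uniform on $\{1,\ldots,K\}$ and $\theta$ is drawn from the $j$th subset posterior. This scheme is due to \citep{WS} and extends that of \citep{XL}. The theory in \citep{WS} uses the centers $c_j=\hat\theta_j$, and the means $c_j=\mu_j$ are offered there as a practical alternative. We allow either choice.

\section{Theoretical Properties}

\subsection{Setup}

Write $\ell_m(\theta)=m^{-1}\log p_\theta(Y_1^m)$. Primes denote derivatives in $\theta$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$. Limits are taken as $m\to\infty$ under $\PP_0$. We keep the labels of \citep{WS}, but list only the part of each assumption that we need.

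\begin{enumerate}[label=$(A_{\arabic*})$]
\item Each $\ell_m$ is twice continuously differentiable on a fixed closed ball $B\subset\Theta$ centered at $\theta_0$.
\item $\sup_\Theta|\ell_m-L|\to0$ almost surely, where $L$ is deterministic and continuous, and $\theta_0$ is its only maximizer.
\item The Fisher information matrix $I_0$ is positive definite.
\item If $\theta_m^*\to\theta_0$ almost surely, then $-\ell_m''(\theta_m^*)\to I_0$ in probability. For large $m$, all $\theta\in B$ and all values of the data, the eigenvalues of $-\ell_m''(\theta)$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.
\item $\Theta$ is compact and contains $\theta_0$ in its interior.
\item $\pi$ is continuous and strictly positive on $\Theta$.
\item $\epsilon=\inf_{\theta,a,b}q_\theta(a,b)>0$.
\item For some $\rho\in(0,1)$, every $m$ and every $\theta\in\Theta$, almost surely,
\[
\|p_\theta(X_{m+1}=\cdot\mid Y_1^m)-r_\theta\|_{\TV}\le S\rho^{m-2}.
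\]
\item $\tilde\Sigma$ is deterministic, $n\tilde\Sigma\to I_0^{-1}$, and $\max_{j\le K}\EE_0\|(n\Sigma_j)^{1/2}-I_0^{-1/2}\|^2\to0$.
\end{enumerate}

In \citep{WS}, the bound in \A7 is imposed in the paragraph following that assumption. Their mixing coefficient is $\rho=\exp[-2/\{1+(S-1)\epsilon^{-2}M\}]$, where $M$ bounds the ratios of the emission densities. They also assume an envelope for the derivatives up to order three, a central limit theorem for the score, and integrability of the log emission densities. Our two theorems need none of these, nor the bound $M$.

Assumption \A8 asks the filter to approach $r_\theta$, which is much more than asking it to forget its initial value. The next proposition records how restrictive this is. It is not used in the proofs of the theorems.

\begin{proposition}\label{prop:indep}
Under \A7 and \A8, for each $\theta\in\Theta$, almost surely, $p_\theta(X_{t+1}=\cdot\mid Y_1^t)=r_\theta$ for all $t$. In particular, $Y_1,Y_2,\ldots$ are independent under $\PP_0$.
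\end{proposition}

\subsection{Main Results}

Let $G=N_d(0,I_0^{-1})$, with density $\phi$. The first result is the main theorem of \citep{WS}, supplemented by an explicit bound on the cost of conditioning. Its complete proof is in Appendices \ref{app:lemmas} and \ref{app:thm1}.

\begin{theorem}\label{thm1}
Let $K=K_m$ be any sequence of positive integers, $n=mK$, and $D_j=\|\Pi_j-G\|_{\TV}$. Suppose that \A1--\A6 hold.
\begin{enumerate}[label=$(\roman*)$]
\item $D_1\to0$ in $\PP_0$-probability.
\item If \A7 and \A8 hold as well, then
\begin{equation}\label{eq:main}
\max_{j\le K}\EE_0D_j\le\EE_0D_1+2S\epsilon^{-1}K\rho^{m-2}.
\end{equation}
Hence, if $K=o(\rho^{-m})$, then $D_j\to0$ in $\PP_0$-probability, uniformly over $j=1,\ldots,K$.
\end{enumerate}
\end{theorem}

Here uniformity means that $\max_j\PP_0(D_j>\delta)\to0$ for every $\delta>0$. In view of Proposition \ref{prop:indep}, the last term of \eqref{eq:main} can in fact be deleted, and with it the restriction on $K$. For dependent observations, our argument still applies if each posterior is centered at the maximizer of its own likelihood.

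\begin{proposition}\label{prop:dep}
Suppose that \A1--\A6 hold. Suppose also, as in \citep{WS}, that $\ell_m$ is three times differentiable on $B$, with third derivatives bounded by random variables $M_m$ that converge almost surely to a constant. Let $\check\theta_j$ maximize $w_j$. Then, for any sequence $K_m$, the total variation distance between $G$ and the $j$th subset posterior distribution of $\sqrt n(\theta-\check\theta_j)$ tends to zero in $\PP_0$-probability, uniformly over $j$.
\end{proposition}

We turn to the combination step. Let $\Pi_n^{\mathrm{full}}$ and $\hat\theta$ be the posterior distribution and the maximum likelihood estimator based on $Y_1^n$. Let $W_1(P,Q)$ be the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz functions $f$ on $\RR^d$, and put
\[
\Delta=\sqrt n\,\|\tilde\theta-\hat\theta\|,\qquad \beta=\frac1K\sum_{j=1}^K\|\Sigma_j^{-1/2}(\mu_j-c_j)\|^2 .
\]

\begin{theorem}\label{thm2}
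Suppose that \A1--\A9 hold and $K=o(\rho^{-m})$. Let $\tilde P$ be the distribution of $\sqrt n(\theta-\tilde\theta)$ under $\tilde\Pi_n$.
\begin{enumerate}[label=$(\roman*)$]
\item $\|\tilde P-G\|_{\TV}\to0$ in $\PP_0$-probability.
\item $\sqrt n\,W_1(\tilde\Pi_n,\Pi_n^{\mathrm{full}})=\Delta+(1+\beta)^{1/2}\,o_{\PP_0}(1)$.
\item The error in $(ii)$ is $o_{\PP_0}(1)$ if $c_j=\mu_j$. The same is true for $c_j=\hat\theta_j$ if \A2 holds simultaneously over the blocks, in the sense that
\begin{equation}\label{eq:unif}
\max_{j\le K}\,\sup_\Theta|m^{-1}L_j-L|\to0\quad\text{in $\PP_0$-probability}.
\end{equation}
\end{enumerate}
\end{theorem}

Part $(i)$ is Theorem 3.2(i) of \citep{WS}. Their Theorem 3.2(ii) asserts that, for $c_j=\hat\theta_j$ and up to $o_{\PP_0}(1)$,
\begin{equation}\label{eq:claim}
\{\diam(\Theta)\,\Delta\}^{1/2}\le\sqrt n\,W_1(\tilde\Pi_n,\Pi_n^{\mathrm{full}})\le\Delta .
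\end{equation}
The two bounds contradict each other when $\tilde\theta=\hat\theta+v/\sqrt n$ with $0<\|v\|<\diam(\Theta)$. In the cases covered by part $(iii)$, the upper bound is an asymptotic equality, so the lower bound fails for this $\tilde\theta$ and holds when $\Delta\ge\diam(\Theta)$. If \A2 is assumed only block by block, the upper bound can fail too; see Appendix \ref{app:example}. Some condition such as \eqref{eq:unif} is therefore needed.

\section{Discussion}

The proof shows why a growing power causes no difficulty. The product of $K$ and a block log-likelihood is $n$ times an average log-likelihood, and rescaling by $\sqrt n$ removes $n$ from any quadratic bound on that average. It also shows that, apart from stationarity, the HMM structure enters Theorem \ref{thm1} only through the representation of a block likelihood as a mixture over the first hidden state. For dependent observations, Proposition \ref{prop:dep} is the applicable result. We have not determined how fast $K$ may grow in that case if the center $\hat\theta_j$ is retained.

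\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:laplace}
Assume \A3, \A5 and \A6, let $L$ be continuous on $\Theta$ with unique maximizer $\theta_0$, and let $n=n_m\to\infty$. Let $u_m$ be random functions on $\Theta$, twice continuously differentiable on a closed ball $B\subset\Theta$ centered at $\theta_0$, such that
\begin{enumerate}[label=$(\alph*)$,nosep]
\item $\sup_\Theta|u_m-L|\to0$ almost surely;
\item $-u_m''(\theta_m^*)\to I_0$ in probability whenever $\theta_m^*\to\theta_0$ almost surely;
\item with probability tending to one, the eigenvalues of $-u_m''$ on $B$ are at least a constant $\lambda>0$.
\end{enumerate}
Let $t_m$ maximize $u_m$, and let $p_m$ be the density of $\sqrt n(\theta-t_m)$ when $\theta$ has density proportional to $e^{nu_m}\pi$. Then $\int(1+\|h\|)\,|p_m(h)-\phi(h)|\,dh\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: Bound $u_m$ by one quadratic on all of $\Theta$.}
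By compactness, $L$ is bounded away from $L(\theta_0)$ outside any ball centered at $\theta_0$. So by $(a)$ there is a constant $\eta>0$ such that, almost surely for all large $m$,
\[
u_m\le u_m(\theta_0)-\eta\quad\text{on }\Theta\setminus B .
\]
The maximum of $u_m$ is then attained in $B$, and the same reasoning with smaller balls gives $t_m\to\theta_0$ almost surely. Once $t_m$ is interior to $B$, we have $u_m'(t_m)=0$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
u_m(\theta)-u_m(t_m)=\tfrac12(\theta-t_m)^\T u_m''(\theta^*)(\theta-t_m),\qquad\theta\in B,
\end{equation}
for some $\theta^*$ between $t_m$ and $\theta$. Put $c=\min\{\lambda/2,\ \eta/\diam(\Theta)^2\}$. By the last two displays and $(c)$, on an event $E_m$ with $\PP_0(E_m)\to1$,
\begin{equation}\label{eq:quad}
u_m(\theta)-u_m(t_m)\le-c\|\theta-t_m\|^2\quad\text{for every }\theta\in\Theta .
\end{equation}

\medskip\noindent
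\emph{Step 2: Apply dominated convergence.}
The densities $p_m$ and $\phi$ are proportional to
\[
f_m(h)=e^{n\{u_m(t_m+h/\sqrt n)-u_m(t_m)\}}\,\pi(t_m+h/\sqrt n)
\quad\text{and}\quad
f(h)=e^{-h^\T I_0h/2}\,\pi(\theta_0),
\]
where $f_m(h)=0$ if $t_m+h/\sqrt n\notin\Theta$. Fix $h$. By \eqref{eq:taylor}, the exponent in $f_m(h)$ eventually equals $h^\T u_m''(\theta_m^*)h/2$, where $\theta_m^*\to\theta_0$ almost surely. Hence $f_m(h)\to f(h)$ in probability, by $(b)$ and the continuity of $\pi$. By \eqref{eq:quad},
\[
1_{E_m}|f_m(h)-f(h)|\le e^{-c\|h\|^2}\max_\Theta\pi+f(h).
\]
This bound is deterministic, so the expectation of the left side tends to zero for each $h$. Fubini's theorem and dominated convergence in $h$ then give
\[
\EE_0\Big[1_{E_m}\int(1+\|h\|)\,|f_m-f|\,dh\Big]\to0 .
\]
Since $\PP_0(E_m)\to1$, the integral itself tends to zero in probability. In particular $\int f_m\to\int f>0$ in probability, and dividing by these constants proves the lemma.
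\end{proof}

For the second lemma, let $\pi_j^\circ$ be the density of $h_j$ when $\theta$ has density proportional to $e^{KL_j}\pi$; that is, when the preceding block is ignored.

\begin{lemma}\label{lem:ratio}
Assume \A7 and \A8, and suppose that $\gamma=S\rho^{m-2}/\epsilon<1$. Then, almost surely, for every $j\le K$,
\[
\kappa\,\pi_j^\circ\le\pi_j\le\kappa^{-1}\pi_j^\circ\quad\text{almost everywhere},\qquad\text{where }\ \kappa=\Big(\frac{1-\gamma}{1+\gamma}\Big)^K\ge1-2K\gamma .
\]
\end{lemma}

\begin{proof}
For $j=1$ the densities coincide. For $j\ge2$, let $X=X_{(j-1)m+1}$ and $\nu_\theta(a)=p_\theta(X=a\mid Y_{[j-1]})$. By the Markov property,
\[
e^{w_j(\theta)}=\sum_a\nu_\theta(a)\,p_\theta(Y_{[j]}\mid X=a),\qquad
e^{L_j(\theta)}=\sum_a r_\theta(a)\,p_\theta(Y_{[j]}\mid X=a).
\]
Since $r_\theta(a)=\sum_b r_\theta(b)q_\theta(b,a)\ge\epsilon$, stationarity and \A8 give $|\nu_\theta(a)-r_\theta(a)|\le\gamma\,r_\theta(a)$. Therefore
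\[
(1-\gamma)^Ke^{KL_j(\theta)}\le e^{Kw_j(\theta)}\le(1+\gamma)^Ke^{KL_j(\theta)} .
\]
This holds almost surely for each $\theta$, and so, by Fubini's theorem, almost surely for almost every $\theta$. Integrating against $\pi$ gives the same inequalities for the normalizing constants, and the claim follows on dividing. The bound on $\kappa$ is Bernoulli's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}

\subsection{Proof of Theorem \ref{thm1}$(i)$}

We have $Kw_1=n\ell_m$. By \A1, \A2 and \A4, Lemma \ref{lem:laplace} applies with $u_m=\ell_m$, $t_m=\hat\theta_1$ and $p_m=\pi_1$. Hence $D_1=\frac12\int|\pi_1-\phi|\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm1}$(ii)$}

If $\gamma\ge1$, then \eqref{eq:main} holds because $D_j\le1$. Otherwise, Lemma \ref{lem:ratio} gives
\[
D_j\le\tfrac12\int|\pi_j^\circ-\phi|+\int(\pi_j^\circ-\pi_j)_+\le\tfrac12\int|\pi_j^\circ-\phi|+2K\gamma .
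\]
The first term on the right is the same function of $Y_{[j]}$ as $D_1$ is of $Y_{[1]}$. By stationarity its expectation is $\EE_0D_1$, which proves \eqref{eq:main}. Finally, $\EE_0D_1\to0$ by part $(i)$ and boundedness, and Markov's inequality gives the last assertion. \qed

\section{Proof of Theorem \ref{thm2}}

Throughout this section $\kappa\to1$, because $K=o(\rho^{-m})$.

\subsection{Proof of Theorem \ref{thm2}$(i)$}

As in \citep{WS}, we average over the mixture components. By \eqref{eq:comb}, the $j$th component of $\tilde P$ is the distribution of $H_j(h_j-b_j)$, where
\[
H_j=(n\tilde\Sigma)^{1/2}(n\Sigma_j)^{-1/2},\qquad b_j=\sqrt n(c_j-\hat\theta_j).
\]
By \A9, $H_j$ tends to the identity matrix $I$ in probability, uniformly over $j$. If $c_j=\hat\theta_j$, then $b_j=0$. If $c_j=\mu_j$, then $b_j=\int h\,\pi_j$, and Lemma \ref{lem:ratio} gives
\[
\|b_j\|\le\Big\|\int h\,\pi_j^\circ\Big\|+(\kappa^{-1}-1)\int\|h\|\,\pi_j^\circ .
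\]
The right side has the same distribution for every $j$, and tends to zero in probability by Lemma \ref{lem:laplace}.

For $Z\sim G$, let $\tau(H,b)\le1$ be the total variation distance between the distributions of $H(Z-b)$ and $Z$. As $(H,b)\to(I,0)$ the densities converge pointwise, so $\tau(H,b)\to0$ by Scheff\'e's lemma. Total variation distance is convex and invariant under invertible affine maps. With Theorem \ref{thm1}, this gives
\[
\EE_0\|\tilde P-G\|_{\TV}\le\max_j\EE_0D_j+\max_j\EE_0\tau(H_j,b_j)\to0 ,
\]
and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm2}$(ii)$}

A test function in the definition of $W_1$ may be taken to vanish at the origin. So two distributions with densities $p$ and $q$ are within $\int\|h\|\,|p-q|$ of each other in $W_1$; compare \citep[Theorem 6.15]{Vil}.

Let $P$ be the distribution of $\sqrt n(\theta-\hat\theta)$ under $\Pi_n^{\mathrm{full}}$. Lemma \ref{lem:laplace}, applied to a single block of length $n$, gives $W_1(P,G)=o_{\PP_0}(1)$.

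Next, let $\tilde p$ be the density of $\tilde P$. Under the $j$th subset posterior, $\Sigma_j^{-1/2}(\theta-c_j)$ has identity covariance and mean $\Sigma_j^{-1/2}(\mu_j-c_j)$. Hence $\int\|h\|^2\tilde p\le\|n\tilde\Sigma\|(d+\beta)$. By the Cauchy--Schwarz inequality, \A9 and part $(i)$,
\[
W_1(\tilde P,G)^2\le\int\|h\|^2(\tilde p+\phi)\int|\tilde p-\phi|=(1+\beta)\,o_{\PP_0}(1).
\]

Finally, let $v=\sqrt n(\tilde\theta-\hat\theta)$, and let a subscript $v$ denote translation by $v$. Rescaling gives $\sqrt n\,W_1(\tilde\Pi_n,\Pi_n^{\mathrm{full}})=W_1(\tilde P_v,P)$. Also $W_1(G_v,G)=\|v\|=\Delta$, since translation changes the integral of a 1-Lipschitz function by at most $\|v\|$, with equality for a suitable linear function. By the triangle inequality,
\[
|W_1(\tilde P_v,P)-\Delta|\le W_1(\tilde P,G)+W_1(P,G),
\]
and the two preceding estimates finish the proof. \qed

\subsection{Proof of Theorem \ref{thm2}$(iii)$}

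If $c_j=\mu_j$, then $\beta=0$. Let $c_j=\hat\theta_j$ and assume \eqref{eq:unif}. The eigenvalue bounds in \A4 hold for all data, so Step 1 of Lemma \ref{lem:laplace} applies to all the functions $m^{-1}L_j$ at once. Thus $\max_j\|\hat\theta_j-\theta_0\|\to0$ in probability, and with probability tending to one, \eqref{eq:taylor} and \eqref{eq:quad} hold on every block with the same $c$. For $\|h\|\le1$, \eqref{eq:taylor} then bounds the exponent in $f_m(h)$ below by $-\Lambda/2$. After normalizing and applying \A6 and Lemma \ref{lem:ratio}, we obtain a constant $C$ such that, with probability tending to one,
\[
C^{-1}1_{\{\|h\|\le1\}}\le\pi_j(h)\le Ce^{-c\|h\|^2}\quad\text{for all $j$ and almost all $h$.}
\]
By the upper bound, the means $\sqrt n(\mu_j-\hat\theta_j)$ are uniformly bounded. By the lower bound and symmetry, for every unit vector $z$ and real $s$,
\[
\int(z^\T h-s)^2\pi_j(h)\,dh\ge C^{-1}\int_{\|h\|\le1}(z^\T h)^2\,dh .
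\]
So the eigenvalues of $n\Sigma_j$ are uniformly bounded away from zero, and $\beta=O_{\PP_0}(1)$. \qed

\section{Proofs of the Propositions and a Counterexample}

\subsection{Proof of Proposition \ref{prop:indep}}

Fix $\theta$, omit it from the notation, and let $\nu_t=p(X_t=\cdot\mid Y_1^{t-1})$. Then $\nu_1=r$, and Bayes' rule gives $\nu_{t+1}=F(Y_t,\nu_t)$, where
\[
F(y,\nu)(b)=\frac{\sum_a\nu(a)g(y\mid a)q(a,b)}{\sum_a\nu(a)g(y\mid a)} .
\]
By \A7 and \A8, $\nu_t(a)/r(a)\to1$ almost surely for each $a$. Replacing $\nu_t$ by $r$ therefore changes the numerator and denominator of $F(Y_t,\nu_t)$ by factors tending to one. Since $\nu_{t+1}\to r$, it follows that $F(Y_t,r)\to r$ almost surely. The distribution of $F(Y_t,r)$ does not depend on $t$, so $F(Y_t,r)=r$ almost surely. By induction, $\nu_t=r$ for all $t$. Taking $\theta=\theta_0$, the conditional density of $Y_t$ given the past is $\sum_a r(a)g(\cdot\mid a)$, which proves independence. \qed

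\subsection{Proof of Proposition \ref{prop:dep}}

By Theorem \ref{thm1}$(i)$ and stationarity, it suffices to treat $j=2$. A conditional density is a ratio of joint densities, so
\[
u_m:=m^{-1}w_2=2\ell_{2m}-\ell_m .
\]
We check the conditions of Lemma \ref{lem:laplace}. Condition $(a)$ follows from \A2, as $2L-L=L$. Condition $(b)$ follows by applying \A4 to the sequences $\theta_m^*$ and $\theta^*_{\lceil m/2\rceil}$, as $2I_0-I_0=I_0$. The third derivatives of $u_m$ are bounded by $2M_{2m}+M_m$, so almost surely $u_m''$ is eventually Lipschitz on $B$ with a fixed constant. Since $-u_m''(\theta_0)\to I_0$ in probability, $(c)$ holds on a small enough ball, with $\lambda$ equal to half the least eigenvalue of $I_0$. The lemma now applies with $nu_m=Kw_2$ and $t_m=\check\theta_2$. \qed

\subsection{A Counterexample to the Upper Bound in \eqref{eq:claim}}\label{app:example}

The derivation of \eqref{eq:claim} in \citep{WS} bounds $W_1$ by $\diam(\Theta)$ times the total variation distance after the parameter has been rescaled by $\sqrt n$. On that scale the supports are no longer of bounded diameter, and a small fraction of atypical blocks can dominate $W_1$.

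Take $S=1$, $Y_t\sim N(\theta,1)$, $\theta_0=0$, $\Theta=[-\frac12,\frac12]\cup\{\frac32\}$ and $\pi\equiv1$. Then \A1--\A8 hold, also in their original form, with $I_0=1$ and $\rho=e^{-2}$. Let
\[
K=\lceil e^{3m/2}\rceil=o(\rho^{-m}),\qquad\tilde\Sigma=1/n,\qquad\tilde\theta=\hat\theta,\qquad c_j=\hat\theta_j,
\]
so that $\Delta=0$. With $\bar Y_j$ the mean of block $j$, the $j$th subset posterior is $N(\bar Y_j,1/n)$ truncated to $[-\frac12,\frac12]$.

A standard normal truncated to $[a,b]$, with density $p$ and mean $\mu$, has variance $1-[(x-\mu)p(x)]_a^b\le1$, by integration by parts. Hence $n\Sigma_j\le1$. Also $n\Sigma_j\to1$ in probability, because $\bar Y_j\to0$ in probability. The $\Sigma_j$ are identically distributed, so \A9 holds by bounded convergence.

If $\bar Y_j>1$, then $\hat\theta_j=\frac32$, and every draw \eqref{eq:comb} from block $j$ is at distance at least $\frac12$ from $\hat\theta$. This remains true if $\hat\theta_j$ is instead taken to be the root $\bar Y_j$ of the score equation. The number $N$ of such blocks is binomial with $K$ trials and success probability $\alpha_m=e^{-m/2+o(m)}$. As $K\alpha_m\to\infty$, Chebyshev's inequality gives $N/(K\alpha_m)\to1$ in probability. Using the test function $|\theta-\hat\theta|$, and Lemma \ref{lem:laplace} for the full posterior,
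\[
\sqrt n\,W_1(\tilde\Pi_n,\Pi_n^{\mathrm{full}})\ge\frac{\sqrt n\,N}{2K}-O_{\PP_0}(1).
\]
Since $\sqrt n\,\alpha_m=e^{m/4+o(m)}$, the right side tends to infinity in probability, although $\Delta=0$.

\end{document}
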